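# A Short Convergence Proof for Branch and Bound with Separated Nonconvex Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy (1992) gave a simplicial branch and bound algorithm with cutting planes for problems that are nonconvex in only one group of variables. He proved that, for continuous locally lower linearizable data and the $(N,\rho)$ subdivision rule, every cluster point of an infinite run is a global solution. We give a short self-contained proof under the same hypotheses: a reflection handles the cuts, and the pigeonhole principle handles the subdivisions. We also show that the two other convergence theorems of that paper fail as printed. In their place we prove a subsequence statement for concave data, and convergence of a modified relief indicator method under a stronger regularity condition.

**Key words.** Global optimization, separated nonconvex variables, branch and bound, outer approximation, simplicial subdivision, relief indicator method.

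## Introduction

When only a few variables make a problem nonconvex, it pays to branch on these alone and leave the others to convex methods. Tuy [7] did this for

$$\min\{f(x):\ (x,y)\in\Omega,\ g_i(x)\le h_i(y)\ (i=1,\dots,m)\},\tag{P}$$

where $f,g_i:R^p\to R$ are continuous, $h_i:R^q\to R$ are affine, and $\Omega=\{G\le0\}$ is compact, with $G:R^p\times R^q\to R$ convex. His main result, Theorem 1 of [7], is the convergence of this method for locally lower linearizable $f,g_i$.

The shortest earlier proof known to us is the one in [7], completed by the two results it quotes. The first is the boundedness of subgradients on bounded sets ([4], Theorem 24.7), which enters through Kelley's cutting plane argument [2]. The second is Tuy's exhaustiveness theorem (see [6], [8]). It is proved by taking an infinite nested sequence of simplices, passing to the limit of the diameters, and reaching a contradiction by colouring vertices. König's lemma then carries the conclusion from nested sequences to all the selected simplices.

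Part I proves the theorem without either result. The cuts are handled by evaluating $G$ at one reflected point, so no subgradient is estimated. The subdivisions are handled by noting that $p+2$ bisections cannot all remove one of $p+1$ given vertices. This bounds the diameters directly, with no colouring, limit or infinite branch.

The outline of the proof remains Tuy's. The underlying geometric fact, that a new vertex creates only short edges, comes from Kearfott's analysis of bisection [1] and from Tuy's colouring proof. Korotov [3] recently used it in an edge count for tetrahedra. The reflection is the elementary convexity inequality behind the usual subgradient bound. Our contribution is the shorter argument obtained by using these two facts directly.

Part II, which is not needed for the main theorem, examines Theorems 1′ and 3 of [7].

## I. Locally Lower Linearizable Problems

### I.1. THE ALGORITHM

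Write $z=(x,y)$. Norms are Euclidean. Let $M_0$ be a $p$-simplex containing the projection of $\Omega$ on $R^p$.

DEFINITION. The functions $f,g_i$ are *locally lower linearizable* if to each $p$-simplex $M\subset M_0$ one can assign affine functions $\phi_M,\phi_{Mi}$ such that

$$0\le f-\phi_M\le\varepsilon(M),\qquad 0\le g_i-\phi_{Mi}\le\varepsilon(M)\quad\text{on }M,$$

where $\varepsilon(M)\to0$ as $\operatorname{diam}M\to0$.

To *divide* $M$ at $w\in M$ is to form its *sons*, each obtained by putting $w$ in place of one vertex at which $w$ has a positive barycentric coordinate. The sons cover $M$. (If $w$ is a vertex, the only son is a new copy of $M$.) A *bisection* is a division at the midpoint of a longest edge. The *generation* $\nu(M)$ is $0$ for $M_0$ and increases by one from father to son.

Fix an integer $N\ge1$ and $\rho\in(0,1)$. Let CBV be the best value of $f$ at the feasible points found so far, or $+\infty$ if there are none.

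ALGORITHM 1 (Tuy [7]). Start with $M_0$ and no cuts. At iteration $k=1,2,\dots$:

(1) For each new simplex $M$, find the value $\beta(M)$ and an optimal solution of

$$\min\{\phi_M(x):\ x\in M,\ \phi_{Mi}(x)\le h_i(y)\ \forall i,\ L_j(z)\le0\text{ for all cuts made so far}\}.\tag*{LP($M$)}$$

Put $\beta(M)=+\infty$ if the program is infeasible. Update CBV.

(2) Delete every $M$ with $\beta(M)\ge\mathrm{CBV}$, and any $M$ known to contain the $x$-part of no feasible point. Stop if nothing remains.

(3) Select a remaining simplex $M_k$ with least $\beta$. Let $z^k=(x^k,y^k)$ be the solution found for LP($M_k$). Replace $M_k$ by its sons according to the *$(N,\rho)$-rule*: divide at $x^k$ if $N\nmid\nu(M_k)$ and all vertices of $M_k$ lie within $\rho\operatorname{diam}M_k$ of $x^k$; otherwise bisect.

(4) If $G(z^k)>0$, take a subgradient $\pi^k$ of $G$ at $z^k$ and add the cut
$$L_k(z):=G(z^k)+\langle\pi^k,z-z^k\rangle\le0.$$

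The deletion test follows the text of [7]; in the formal listing there, the inequality is reversed by a misprint.

### I.2. CONVERGENCE

Suppose the algorithm is infinite. Each generation is finite and no simplex is selected twice, so

$$\nu(M_k)\to\infty.\tag{1}$$

A simplex of generation $\nu$ is created at iteration $\nu$ or later, so its program contains the cuts of the first $\nu$ iterations. By (1), each cut is therefore satisfied by all but finitely many iterates.

LEMMA 1. *Every cluster point $z^*$ of $\{z^k\}$ satisfies $G(z^*)\le0$.*

*Proof.* Let $z^k\to z^*$ $(k\in\Delta)$ and suppose $G(z^*)>0$. A finite convex function is continuous, so $L_k$ is defined for all large $k\in\Delta$. As just noted, $L_k(z^*)\le0$. Since $L_k$ is affine and $L_k\le G$,

$$2G(z^k)=2L_k(z^k)=L_k(z^*)+L_k(2z^k-z^*)\le G(2z^k-z^*).$$

In the limit $2G(z^*)\le G(z^*)$, a contradiction. □

LEMMA 2. *We have $\operatorname{diam}M_k\to0$.*

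*Proof.* Put $\theta=\max\{\rho,\sqrt3/2\}<1$. Whenever a simplex $T$ is divided at $w$, all its vertices, and hence all its points, lie within $\theta\operatorname{diam}T$ of $w$. For $w=x^k$ the rule requires this. For the midpoint $w$ of a longest edge $[a,b]$ and $s\in T$,

$$\|w-s\|^2=\tfrac12\|a-s\|^2+\tfrac12\|b-s\|^2-\tfrac14\|a-b\|^2\le\tfrac34(\operatorname{diam}T)^2.$$

Consider a chain $T_0\supset\dots\supset T_n$ with $n=N(p+2)$, where the son $T_{j+1}$ arises from $T_j$ by putting $w^j$ in place of one vertex. At least $p+2$ of these steps are bisections, and each bisection removes an end of a longest edge. At most $p+1$ steps remove an original vertex of $T_0$. Hence some $T_j$ has a longest edge $[w^i,s]$ with $i<j$. As $s\in T_i$,

$$\operatorname{diam}T_n\le\operatorname{diam}T_j=\|w^i-s\|\le\theta\operatorname{diam}T_0.\tag{2}$$

Thus $\operatorname{diam}M_k\le\theta^{\lfloor\nu(M_k)/n\rfloor}\operatorname{diam}M_0$, which tends to $0$ by (1). □

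THEOREM 1. *Let $f,g_i$ in* (P) *be locally lower linearizable. If Algorithm 1 is infinite, every cluster point of $\{(x^k,y^k)\}$ is a global solution of* (P).

*Proof.* Let $(x,y)$ be any feasible point. It satisfies all cuts, so $\beta(M)\le f(x)$ whenever $x\in M$. After step (2) of iteration $k$, some simplex $M$ containing $x$ either remains or has been deleted because of its bound. In both cases $\beta(M_k)\le\beta(M)$: in the first by the choice of $M_k$, and in the second because $\beta(M_k)<\mathrm{CBV}$ and CBV never increases. So $\phi_{M_k}(x^k)=\beta(M_k)\le f(x)$. Together with the constraints of LP($M_k$), this gives

$$f(x^k)\le f(x)+\varepsilon(M_k),\qquad g_i(x^k)\le h_i(y^k)+\varepsilon(M_k).\tag{3}$$

By Lemma 2, $\varepsilon(M_k)\to0$. A cluster point $(x^*,y^*)$ therefore satisfies $g_i(x^*)\le h_i(y^*)$ for all $i$, and $f(x^*)\le f(x)$ for every feasible $(x,y)$. By Lemma 1 it lies in $\Omega$. □

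REMARKS. (i) The solutions $z^k$ need not be basic, and ties may be broken arbitrarily.

(ii) The proof in [7] takes every later iterate to satisfy a given cut. This can fail, because LP($M$) is not solved again when cuts are added. By (1), it fails only finitely often for each cut.

## II. The Two Other Convergence Theorems

### II.1. CONCAVE DATA

For concave $f,g_i$, let $\phi_M,\phi_{Mi}$ be their affine interpolants at the vertices of $M$. In this case [7] proposes a different rule:

(∗) Bisect $M_k$ if $N\mid\nu(M_k)$; otherwise divide it at $x^k$.

Let $K=\{k:N\nmid\nu(M_k)\}$. Theorem 1′ of [7] asserts that every cluster point of $\{z^k:k\in K\}$ solves (P). This can fail when ties are broken unfavourably, even with basic solutions.

EXAMPLE 1. Let $p=2$, $q=1$, $N=4$, $b=(1,0)$ and $M_0=[b,(-2,0),(-2,1)]$. Let $G(x,y)=\max\{y^2-1,\,d(x,M_0)\}$, where $d$ denotes distance. Minimize $f\equiv0$ over $\Omega$ subject to

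$$x_1\le y,\qquad -x_1\le y,\qquad 1-x_1^2\le0.$$

All vertices of each LP($M$) are optimal and all remaining simplices have $\beta=0$, so we may prescribe the run. Start with $\mathrm{CBV}=+\infty$ and $z^1=((-2,0),2)$. An iterate with $y^k>1$ yields the cut $y\le(y^k+1/y^k)/2$. From the first cut on, the cuts thus amount to $y\le\eta$ with $\eta>1$, and $\eta$ decreases strictly whenever $y^k=\eta$. Unless stated otherwise, choose a vertex of LP($M$) with $y=\eta$.

Call $x\in M_0$ *left* if $x_1<-\eta$, and *central* if $-1<x_1\le0$. We always select a son of the previous simplex. For even $\nu(M_k)$ it has the form $[b,a,a']$ with $a,a'$ left, as $M_0$ does after the first cut. For odd $\nu(M_k)$ it has the form $[b,a,c]$ with $a$ left and $c$ central. The steps are as follows.

- If $\nu\equiv0\pmod4$, then $\|a-a'\|\le\sqrt2<2$, so a longest edge ends at $b$. Its midpoint is central. Keep the son containing $b$.
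- If $\nu$ is odd, take $x^k\in[a,c]$ with $x^k_1=-\eta$, and $y^k=\eta$. Replace $c$ by $x^k$, which is left after the new cut.
- If $\nu\equiv2\pmod4$, take $x^k\in[a,b]$ with $x^k_1=0$, and $y^k=0$. Replace $a$ by $x^k$.

In the last two cases $z^k$ is feasible for LP($M_k$). Indeed, the interpolant of $1-x_1^2$ is at most $1-\eta^2$ at $x^k$ in the odd case, and is nonpositive on $[a,b]$ in the other. The point is a vertex because three independent constraints are active.

No chosen point is feasible for (P), so CBV stays infinite and the run never stops. The iterates with $\nu\equiv2\pmod 4$ have a cluster point with $x_1=0$, which is infeasible.

What survives is a subsequence statement, in the spirit of the weakly exhaustive processes of [6].

THEOREM 2. *Let $f,g_i$ be concave and linearized by interpolation, and let $N\ge2$. If Algorithm 1 with rule* (∗) *is infinite, there is an infinite set $\Delta\subset K$ such that every cluster point of $\{z^k:k\in\Delta\}$ solves* (P).

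*Proof.* For a point $w=\sum\lambda_rs^r$ of a simplex $T$ with vertices $s^r$, put $V(w)=\sum\lambda_r\|s^r-w\|^2$. For $s\in T$,

$$\|w-s\|^2=\sum\lambda_r\|s^r-s\|^2-V(w)\le(\operatorname{diam}T)^2-V(w).\tag{4}$$

Let $V_k$ be this quantity for $x^k\in M_k$. Suppose $V_k\ge\delta>0$ for all large $k\in K$, and consider a chain as in Lemma 2 consisting of selected simplices of large generation. If $T_j$ is bisected, then $T_{j+1}$ is not, so $(\operatorname{diam}T_j)^2\ge(\operatorname{diam}T_{j+1})^2\ge\delta$ by (4). The midpoint then has $V=(\operatorname{diam}T_j)^2/4\ge\delta/4$. Hence $V(w^j)\ge\delta/4$ at every step of the chain.

Using (4) for the last inequality of (2), we get $(\operatorname{diam}T_n)^2\le(\operatorname{diam}T_0)^2-\delta/4$. This cannot be repeated arbitrarily often, contrary to (1). So $V_k\to0$ along some infinite $\Delta\subset K$.

Finite concave functions are Lipschitz on compact sets ([4], Theorem 10.4). Let $\Lambda$ be a common constant for $f,g_i$ on $M_0$. By the Cauchy–Schwarz inequality,

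$$f(x^k)-\phi_{M_k}(x^k)=\sum\lambda_r\big(f(x^k)-f(s^r)\big)\le\Lambda\sqrt{V_k},$$

and likewise for $g_i$. So (3) holds with $\Lambda\sqrt{V_k}$ in place of $\varepsilon(M_k)$. Lemma 1 does not depend on the subdivision rule, and we conclude as in Theorem 1. □

### II.2. THE RELIEF INDICATOR METHOD

Let $f$ be continuous, $S\subset R^p$ compact and $G$ finite and convex. Consider

$$\min\{f(x):\ x\in S,\ G(x,y)\le0\}.\tag{Q}$$

Put $S(\alpha)=\{x\in S:f(x)\le\alpha\}$. Following Thach and Tuy [5], a *separator* is a lower semicontinuous function $r:(-\infty,+\infty]\times R^p\to R$, nonincreasing in $\alpha$, such that $0\le r(\alpha,u)\le d(u,S(\alpha))$ and $r(\alpha,u)>0$ for $u\notin S(\alpha)$.

Algorithm 2 of [7] takes $\beta(M)$ to be the minimum of $t-\psi_M(x)$ over $x\in M$, where $\psi_M$ interpolates $\|x\|^2$ at the vertices. The constraints are cuts $L_j(x,y)\le0$ as above and cuts

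$$t\ge\|x\|^2-\|x-x^j\|^2+r_j^2,\qquad r_j=r(\alpha_j,x^j),\tag{5}$$

which are affine in $(x,t)$. Here $\alpha_j$ is the best value at the feasible points found up to iteration $j$. The algorithm deletes simplices with $\beta>0$, selects one with least $\beta$, and continues as long as this value is negative.

Theorem 3 of [7] asserts that $\alpha_k\to\min(\mathrm Q)$ in an infinite run, provided the optimal value is unchanged when $S$ is replaced by its interior. The difficulty is that the iterates may never be feasible.

EXAMPLE 2. Let $S=M_0=[0,1]$, $f(x)=x$, $G(x,y)=y^2-1$ and $\alpha_0=1$. Take $r(\alpha,u)=\min\{1,d(u,S(\alpha))\}$. The first program as printed has no basic solution, so add the valid bounds $t\ge-1$ and $|y|\le2$.

The cuts confine $y$ to an interval with both ends outside $[-1,1]$, and a basic solution has $y$ at one of these ends. So no iterate is feasible, $\alpha_k\equiv1$ and $r_j\equiv0$. Any $x\in M$ different from the finitely many $x^j$ then shows that $\beta(M)<0$. The run is infinite, and $\alpha_k$ does not tend to $\min(\mathrm Q)=0$.

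To repair the method, put $C=\{x\in S:G(x,y)\le0\text{ for some }y\}$, take $M_0\supset S$ and any $x^0\in M_0$, and make three changes.

(a) Let $\alpha_k=\min\{f(x^j):0\le j\le k,\ x^j\in C\}$, with $\min\emptyset=+\infty$.

(b) Add (5) for every $j\ge0$, and add $L_j$ whenever $j\ge1$ and $G(z^j)>0$.

(c) Subdivide by the $(N,\rho)$-rule.

THEOREM 3. *Assume $\inf\{f(x):x\in\operatorname{int}C\}=\inf(\mathrm Q)<+\infty$. If the algorithm modified by* (a)–(c) *is infinite, then $\alpha_k\to\inf(\mathrm Q)$ and every cluster point of $\{z^k\}$ solves* (Q).

*Proof.* Relation (1) and Lemmas 1 and 2 hold with the same proofs. Let $\alpha^*=\lim\alpha_k\ge\inf(\mathrm Q)$. On $M$ we have $\psi_M(x)-\|x\|^2=V(x)\in[0,(\operatorname{diam}M)^2]$. For fixed $j$ and large $k$, cut (5) therefore gives

$$r_j^2-\|x^k-x^j\|^2\le\beta(M_k)+(\operatorname{diam}M_k)^2.$$

Take any convergent subsequence $x^k\to x^*$ $(k\in\Delta)$; one exists because $M_0$ is compact. Letting first $k$ and then $j$ tend to infinity in $\Delta$, we get

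$$\limsup_{j\in\Delta}r_j^2\le\liminf_{k\in\Delta}\beta(M_k)\le0.$$

So $r_k\to0$ and $\beta(M_k)\to0$ along $\Delta$. Lower semicontinuity gives $r(\alpha^*,x^*)=0$, whence $x^*\in S$ and $f(x^*)\le\alpha^*$. In view of Lemma 1, it remains to show that $\alpha^*=\inf(\mathrm Q)$.

Suppose not. Then $f<\alpha^*$ on a closed ball $B\subset C$ with centre $x'$ and radius $\delta>0$. By (a), $x^j\notin B$ and $B\subset S(\alpha_j)$ for all $j$. Hence $r_j+\delta\le\|x'-x^j\|$, and so $r_j^2+\delta^2\le\|x'-x^j\|^2$.

Choose $y'$ with $G(x',y')\le0$ and put $t'=\|x'\|^2-\delta^2$. Then $(x',y',t')$ satisfies every cut. Every simplex containing $x'$ thus has $\beta\le-\delta^2$ and is never deleted. So $\beta(M_k)\le-\delta^2$ for all $k$, a contradiction. □

## Conclusion

Tuy's main convergence theorem follows, in its full generality, from the growth of the generation index, a reflection and a count of vertices. The same arguments yield Theorems 2 and 3. These are weaker than the corresponding printed statements of [7], which Examples 1 and 2 refute.
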